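\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\def\e{\varepsilon}
\def\ud{\mathrm{d}}
\def\hE{\mathbb{E}}
\def\hP{\mathbb{P}}
\def\hR{\mathbb{R}}
\def\cF{\mathcal{F}}
\def\cJ{\mathcal{J}}
\def\cM{\mathcal{M}}
\def\cL{\mathcal{L}}
\def\sU{\mathsf{U}}
\def\sV{\mathsf{V}}
\def\sY{\mathsf{Y}}
\def\sH{\mathsf{H}}
\def\sE{\mathsf{E}}
\def\bu{\mathbf{u}}
\def\bv{\mathbf{v}}
\def\wt{\widetilde}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Sharp Rates for Decentralized Minor Leaders in Linear-Quadratic
Stackelberg-Nash Games with Exact Responses}
\author{Claude}
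\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the linear-quadratic game of Si, Huang and Wu with $N$ minor leaders,
one major leader and $N_f$ followers, for nonnegative state weights, positive
control weights and additive noise acting on the minor leaders. The major
leader and the followers respond exactly. Each minor leader observes $d=o(N)$
of the noises and may deviate to a centralized control. We determine the least
$\e$ for which an $\e$-equilibrium exists, over all strategies and all
observation networks. Suppose that the followers do not track the major leader,
and that their mean field system is regular at the horizon $T$ but singular at
some shorter horizon, in directions that the minor leaders can reach. If
$N_f\gg\sqrt{N/d}$, the least $\e$ is $(c+o(1))\,d^{-1}(d/N)^{1/(2k)}$, where
$k$ is the order of the singularity and $c$ is explicit. We give examples with
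$c>0$ for every $k$. Hence, for $d=1$, the rate $N^{-1/2}$ is optimal on an open
subset of this class, and no power of $N$ is valid for the whole class, even
when the mean field equilibrium is unique. Without singular horizons the least
$\e$ is $O(1/N)$.
\end{abstract}

\section{Introduction}

Fix a horizon $T>0$ and independent scalar Brownian motions $W_1,\dots,W_N$ on
a complete probability space $(\Omega,\cF,\hP)$. A major leader, $N$ minor
leaders and $N_f$ followers have $\hR^n$-valued states, which start at zero and
evolve by
\begin{equation}\label{state}
\left\{\begin{aligned}
\ud X_0&=\{A_0X_0+B_0u_0+E_0\bar X+F_0\bar x\}\ud t,\\
\ud X_i&=\{AX_i+Bu_i\}\ud t+\sigma\,\ud W_i, &&1\le i\le N,\\
\ud x_j&=\{\wt Ax_j+\wt Bv_j+F_1\bar x\}\ud t, &&1\le j\le N_f.
\end{aligned}\right.
\end{equation}
The coefficients are constant. A bar always denotes a population average, so
$\bar X=N^{-1}\sum_iX_i$ and $\bar x=N_f^{-1}\sum_jx_j$. With
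$\|z\|_M^2=\langle Mz,z\rangle$, the agents minimize
\begin{equation}\label{cost}
\begin{aligned}
\cJ_0&=\tfrac12\hE\Big\{\int_0^T\big(\|X_0-\lambda_0\bar X-(1-\lambda_0)\bar x\|_{Q_0}^2
 +\|u_0\|_{R_0}^2\big)\ud t+\|X_0(T)\|_{H_0}^2\Big\},\\
\cJ_i^l&=\tfrac12\hE\Big\{\int_0^T\big(\|X_i-\lambda\bar X-(1-\lambda)X_0\|_{Q}^2
 +\|u_i\|_{R}^2\big)\ud t+\|X_i(T)\|_{H}^2\Big\},\\
\cJ_j^f&=\tfrac12\hE\Big\{\int_0^T\big(\|x_j-\wt\lambda_1X_0-\wt\lambda_2\bar X
 -\wt\lambda_3\bar x\|_{\wt Q}^2+\|v_j\|_{\wt R}^2\big)\ud t+\|x_j(T)\|_{\wt H}^2\Big\}.
\end{aligned}
\end{equation}
The minor leaders commit first, the major leader answers, and the followers then
play a Nash equilibrium. This is a subclass of the Stackelberg-Nash-Cournot
(SNC) game of Si, Huang and Wu \cite{SHW}; see Remark \ref{embed}. They construct
decentralized strategies from the mean field limit and state an error of order
$\min\{N,N_f\}^{-1/2}$.

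We ask how small the error can be made by \emph{any} decentralized strategies of
the minor leaders, when the two lower levels respond exactly, as they do in the
definition of equilibrium in \cite[Definition 2.1]{SHW}. The answer depends on a
feature of this hierarchy: the first movers are themselves a noisy population.
Their average fluctuates at scale $N^{-1/2}$, and the followers can amplify the
fluctuations that arrive near certain times. These return to the minor leaders
through $X_0$. The related literature can be grouped as follows.

(\emph{Mean field Stackelberg games}) The model combines the leader-follower
game of Yong \cite{Y02}, the major-minor game of Huang \cite{H10} and the
two-population tracking model of \cite{NCMH}. With a single leader, approximate
equilibria are constructed in \cite{MB,WXZL}. Bensoussan, Huang, Wang and Yam
\cite{BHWY} give rates for nonlinear models, including $O(N^{-1/2})$ for
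coefficients that are linear in the measure. These are upper bounds for
particular strategies. When deviations are also decentralized, Cong, Shi and Wang
\cite{CSW} obtain exact equilibria.

(\emph{Faster rates}) For linear-quadratic games without hierarchy, Huang and
Yang \cite{HY} prove that decentralized feedback strategies are $O(1/N)$-Nash when
the relevant Riccati equations are solvable. They point out that the usual
$N^{-1/2}$ comes from the Cauchy--Schwarz inequality. In our problem $N^{-1/2}$
can be the true order.

(\emph{Singular responses}) Huang and Zhou \cite{HZ} show that the mean field
fixed point problem can be solvable although the nonsymmetric Riccati equation
has a finite escape time. Our critical horizons are times of this kind for the
followers' subgame. The idea that a small agent keeps its influence where a
response map is singular goes back to Roberts \cite{R80}. The sensitivity of a
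leader's value to inexact followers is studied by Guo, Hu and Zhang \cite{GHZ}.

\medskip
Let $\e^*$ be the least error when each minor leader observes $d=o(N)$ of the
noises, its own included. Our contributions, for nonnegative state weights and
positive control weights, are the following.
\begin{itemize}
\item Let $\wt\lambda_1=0$. Suppose that the followers have critical horizons in
$(0,T)$, all reachable by the minor leaders, and that $T$ is not critical. If
$N_f\gg\sqrt{N/d}$, then
\[
\e^*=(c+o(1))\,\frac1d\Big(\frac dN\Big)^{1/(2k)},
\]
where $k$ is the largest order of these horizons and $c$ is explicit (Theorem
\ref{main}). The lower bound covers nonlinear, asymmetric, randomized and
$N$-dependent strategies on every fixed observation network.
\item On a relatively open set of models with $\wt\lambda_1=0$ we have $k=1$ and
$c>0$, so $\e^*\sim c/\sqrt{Nd}$. Every $k$ occurs with $c>0$, in models whose
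mean field equilibrium is unique on every horizon (Theorem \ref{example}). For
$d=1$ and $N_f=N$ the optimal rates in these models are
$N^{-1/2},N^{-1/4},N^{-1/6},\dots$
\item For comparison, $\e^*=O(1/N)$ if there is no critical horizon. Under the
further conditions of Theorem \ref{regular}, this also holds past the critical
horizons when the followers track a fully actuated major leader.
\end{itemize}
We know of no earlier lower bound of this kind for mean field Stackelberg games.
Our results do not contradict \cite[Theorem 5.1]{SHW}, which uses mean field
controls at the lower levels and assumes solvable Riccati equations. Remarks
\ref{riccati} and \ref{inexact} discuss these two points.

The argument has three steps.

\textbf{Step 1}: Solve the two lower levels of a deterministic game in which one
minor leader receives a shock with time $\tau$ remaining.

\textbf{Step 2}: Write the regret of an arbitrary strategy profile as an integral
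of regrets in these deterministic games.

\textbf{Step 3}: Near a critical horizon, balance two losses. The $d$ observers of
a shock can distort their controls to cancel its effect on the followers. Whatever
they leave uncancelled creates regret for the $N-d$ others.

Section 2 formulates the problem. Sections 3, 4 and 5 carry out the three steps,
and Section 6 gives the examples.

\section{Preliminary and formulation}

The filtration $\{\cF_t\}$ is the augmented filtration generated by a
$\sigma$-field $\cF_0$ and finitely many independent Brownian motions $W_\kappa$,
all independent of $\cF_0$. These include $W_1,\dots,W_N$. The others, and $\cF_0$,
serve only for randomization. A \emph{centralized control} is a progressively
measurable process $f$ with $\hE\int_0^T|f|^2\ud t<\infty$. We assume throughout:
\begin{description}
\item[(H1)] $Q_0,Q,\wt Q,H_0,H,\wt H\ge0$; $R_0,R,\wt R>0$; and
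$\lambda_0,\lambda,\wt\lambda_1,\wt\lambda_2,\wt\lambda_3\in[0,1]$.
\end{description}

\begin{definition}
A profile $\bu=(u_1,\dots,u_N)$ of centralized controls is \emph{$d$-local} if
there are deterministic sets $O_i\subset\{1,\dots,N\}$ with $i\in O_i$ and
$|O_i|\le d$ such that each $u_i$ is adapted to the filtration obtained by
omitting the $W_\kappa$ with $\kappa\in\{1,\dots,N\}\setminus O_i$.
\end{definition}

\begin{definition}
Let $\mathcal E(\bu)$ be the set of centralized pairs $(u_0,\bv)$ such that
$\bv=(v_j)$ is an open-loop Nash equilibrium of the followers given $(u_0,\bu)$.
The profile $\bu$ is \emph{feasible} if $\cJ_0$ attains a minimum on
$\mathcal E(\bu)$. The minimizer is the \emph{exact response} to $\bu$.
\end{definition}

The exact response is unique in the setting of our theorems, by Lemma
\ref{pointwise}. Let $\widehat\cJ_i(\bu)$ be the resulting cost of minor leader
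$i$, and define its \emph{regret}
\[
\Reg_i(\bu)=\widehat\cJ_i(\bu)-\inf\big\{\widehat\cJ_i(u_i',\bu_{-i}):\
u_i'\text{ centralized},\ (u_i',\bu_{-i})\text{ feasible}\big\}.
\]
A feasible $\bu$ with $\max_i\Reg_i(\bu)\le\e$ is an \emph{$\e$-SNC equilibrium with
exact responses}. We study
\[
\e^*(N,N_f,d)=\inf\big\{\max_i\Reg_i(\bu):\ \bu\text{ is feasible and $d$-local}\big\}.
\]

\begin{remark}\label{embed}
The noise in \cite{SHW} is multiplicative. To obtain \eqref{state} from it, give
each minor leader one more coordinate, constant in time and equal to an independent
symmetric sign $\xi_i$. Let the diffusion matrix map this coordinate to
$\sigma\xi_i$, and let all other coefficients ignore it. The Brownian motion
$\xi_iW_i$ then plays the role of $W_i$. The decentralized controls of \cite{SHW}
are $1$-local. Conversely, our upper bounds for $d=1$ use only the agent's own noise.
\end{remark}

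We use the analytic Fredholm theorem \cite[Theorem VI.14]{RS}: if $F(z)$ is a
holomorphic family of compact operators on a connected open subset of $\mathbb C$,
and $I+F(z)$ is invertible at one point, then it is invertible outside a discrete
set and its inverse is meromorphic. Real spaces are complexified for this purpose.
The letter $C$ denotes constants that depend only on $T$ and the coefficients.

\section{Open-loop responses to a single shock}

The \emph{shock game} with horizon $\tau\in(0,T]$ is the game
\eqref{state}--\eqref{cost} on $[0,\tau]$ without noise, with $X_i(0)=c_i\sigma$
for given $c_i\in\hR$, and with the other initial states zero. We identify
$L^2(0,\tau)$ with $L^2(0,1)$ by the isometry $f\mapsto\sqrt\tau f(\tau\,\cdot)$.
The control spaces $\sU_0,\sU,\sV$ of the major leader, a minor leader and a
follower then do not depend on $\tau$. Put
\[
\sY=\hR\oplus\sU,\qquad y_i=(c_i,u_i)\in\sY,\qquad e=(1,0)\in\sY,\qquad \delta=1/N_f,
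\]
and regard $\sU$ as a subspace of $\sY$.

Each cost is half the squared norm of a \emph{residual}, whose three components are
the weighted tracking error, terminal state and control. In terms of the rescaled
control,
\[
X_i(\tau t)=c_i\exp(\tau tA)\sigma+\sqrt\tau\int_0^t\exp(\tau(t-s)A)Bu_i(s)\,\ud s,
\qquad 0\le t\le1,
\]
and there are similar formulas for the other states. Thus the linear maps giving
the first two components of the residuals are compact. They and their adjoints
extend to entire functions of $\sqrt\tau$. At $\tau=0$ they vanish, except for the
term $c_iH^{1/2}\sigma$.

\subsection{Response of the followers}

The residual of follower $j$ has the form
\[
\wt r_j=\wt Sv_j+\wt S_1\bar v-\wt S_2\bar y-\wt S_3u_0 .
\]
Here $\wt Sv=(\wt Q^{1/2}x,\wt H^{1/2}x(\tau),\wt R^{1/2}v)$ with
$\dot x=\wt Ax+\wt Bv$, $x(0)=0$, and $\wt S_1,\wt S_2,\wt S_3$ have zero third
component. Let $\Lambda=(\wt S+\delta\wt S_1)^*$. By convexity, $\bv$ is a Nash
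equilibrium exactly when $\Lambda\wt r_j=0$ for all $j$. Since
$\wt S^*\wt S\ge\wt R$, the operator $\Lambda\wt S$ is invertible for all
$\tau\le T$ once $\delta$ is small. The equilibrium conditions therefore say that
$v_j=\bar v$ for all $j$ and
\begin{equation}\label{follow}
\cM\bar v=\cL\bar y+\cL_0u_0,\qquad
\cM=\Lambda(\wt S+\wt S_1),\quad \cL=\Lambda\wt S_2,\quad \cL_0=\Lambda\wt S_3 .
\end{equation}
We write $\cM_{\tau,\delta}$, and so on, when the parameters matter. These operators
are affine in $\delta$, and $\delta=0$ gives the followers' mean field system.
The operator $\cM-\wt R$ is compact and vanishes at $\tau=0$. Hence
\[
\Sigma_\delta=\{\tau\in[0,T]:\ \cM_{\tau,\delta}\text{ is not invertible}\}
\]
is a finite subset of $(0,T]$.

\begin{definition}
A point $a\in\Sigma_0$ is a \emph{critical horizon}. Its \emph{order} is the order of
the pole of $\tau\mapsto\cM_{\tau,0}^{-1}$ at $a$. It is \emph{reachable} by the minor
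leaders if $\cM_{a,0}\sV+\cL_{a,0}\sU=\sV$.
\end{definition}

When $\wt\lambda_1=0$, the horizon $a$ is critical exactly when the problem
\begin{equation}\label{bvp}
\begin{aligned}
\dot m&=(\wt A+F_1)m-\wt B\wt R^{-1}\wt B^\top p,& m(0)&=0,\\
-\dot p&=\wt A^\top p+(1-\wt\lambda_3)\wt Qm,& p(a)&=\wt Hm(a),
\end{aligned}
\end{equation}
has a nonzero solution. We introduce two more hypotheses.
\begin{description}
\item[(H2)] $T$ is not a critical horizon.
\item[(H3)] $\wt\lambda_1=0$, and every critical horizon is reachable.
\end{description}
From now on (H2) holds and $N_f$ is large, so that also $T\notin\Sigma_\delta$.
Reachability has a simple sufficient condition.

\begin{lemma}\label{reach}
Let $\wt Q\wt B$ be injective. If $\wt\lambda_1=0$, $\wt\lambda_2>0$ and $B$ is onto,
then {\rm(H3)} holds. If $\wt\lambda_1>0$ and $B_0$ is onto, then
$\cM_{\tau,0}\sV+(\cL_0)_{\tau,0}\sU_0=\sV$ for all $\tau\in[0,T]$.
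\end{lemma}
\begin{proof}
We may take $\tau>0$. Let $V_0,V,\wt V$ be the control-to-path maps of
$(A_0,B_0)$, $(A,B)$, $(\wt A,\wt B)$. If $\wt Q\wt Vw=0$, differentiation gives
$\wt Q\wt Bw=-\wt Q\wt A\wt Vw$, and Gronwall's inequality gives $w=0$. So
$\wt V^*\wt Q$ has dense range. In the first case $V$ has dense range, and hence so
does $\cL|_{\sU}=\wt\lambda_2\wt V^*\wt QV$. In the second case the same holds for
$\cL_0=\wt\lambda_1\wt V^*\wt QV_0$. The range of $\cM$ is closed and of finite
codimension, so its sum with a dense subspace is $\sV$.
\end{proof}

\subsection{Response of the major leader}

The major leader's residual has the form $S_0u_0+S_1\bar v+S_2\bar y$, with third
component $R_0^{1/2}u_0$. For $\tau\notin\Sigma_\delta$ put $D=S_0+S_1\cM^{-1}\cL_0$.
Then $D^*D\ge R_0$, and the unique optimal control is
\begin{equation}\label{major}
u_0=-(D^*D)^{-1}D^*(S_1\cM^{-1}\cL+S_2)\bar y .
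\end{equation}
So the response $(u_0,\bar v)$ is a bounded linear function of $\bar y$, continuous
in $(\tau,\delta)$ wherever $\cM$ is invertible.

\subsection{Regret of the minor leaders}

After this response, the residual of minor leader $i$ is $Sy_i-K\bar y$, where
\[
Sy_i=(Q^{1/2}X_i,H^{1/2}X_i(\tau),R^{1/2}u_i),\qquad
K\bar y=\big(Q^{1/2}(\lambda\bar X+(1-\lambda)X_0),0,0\big).
\]
Denote the space of these residuals by $\sH$. If $\wt\lambda_1=0$, then $\cL_0=0$ and
$D=S_0$, so
\begin{equation}\label{K}
K_{\tau,\delta}=K^0_\tau+K^1_\tau\,\cM_{\tau,\delta}^{-1}\cL_{\tau,\delta}.
\end{equation}
Here $K^0,K^1$ are compact, vanish at $\tau=0$, and are holomorphic in $\sqrt\tau$
near $[0,\sqrt T]$.

Because of their third component, $S$ and $S-K/N$ are bounded below on $\sU$ by a
constant depending only on $R$. Let $P$ and $P_N$ be the orthogonal projections onto
$S\sU$ and $(S-K/N)\sU$. Both $(I-P)P_N$ and $(I-P_N)P$ have norm at most
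$C\|K\|/N$, whence
\begin{equation}\label{proj}
\|P_N-P\|\le C\|K\|/N .
\end{equation}
Adding $w\in\sU$ to $u_i$ adds $(S-K/N)w$ to the residual of leader $i$. Its regret
in the shock game is therefore $\frac12\|P_N(Sy_i-K\bar y)\|^2$. For $1\le q\le N$
and $\tau\notin\Sigma_\delta$, define
\begin{equation}\label{rho}
\rho_q(\tau)=\inf\Big\{\frac12\sum_{i=1}^N\|P_N(Sy_i-K\bar y)\|^2:\
y_1\in e+\sU,\ \ y_2,\dots,y_q\in\sU,\ \ y_i=0\text{ for }i>q\Big\}.
\end{equation}
This is the least total regret caused by a shock that $q$ leaders observe. It is
nonincreasing in $q$. As an infimum of continuous functions, it is measurable in $\tau$.

\section{Decoupling by the arrival time of the noise}

By martingale representation, a centralized control can be written as
\begin{equation}\label{rep}
f(t)=f^\circ(t)+\sum_\kappa\int_0^tf^\kappa(s,t)\,\ud W_\kappa(s),
\end{equation}
where $f^\circ$ is $\cF_0$-measurable with values in $L^2(0,T)$ and
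$s\mapsto f^\kappa(s,\cdot)\in L^2(s,T)$ is predictable. This representation is
standard in the theory of backward Volterra equations \cite{Y08}. By It\^o's isometry,
it is a unitary map onto the space of all square integrable families of this kind.
If $f$ is adapted to a filtration that omits $W_\kappa$, then $f^\kappa=0$ by uniqueness.

Let $\Xi$ be the disjoint union of $(\Omega,\cF_0,\hP)$ and one copy of
$[0,T]\times\Omega$ for each $\kappa$, with the predictable $\sigma$-field and the
measure $\ud s\otimes\hP$. Call the resulting finite measure $\mu$. Attach a shock game
to each point of $\Xi$. On the first part take $\tau=T$ and all $c_i=0$. At
$(\kappa,s,\omega)$ take $\tau=T-s$ and $c_i=\mathbf 1_{i=\kappa}$.

\begin{lemma}\label{pointwise}
A profile $\bu$ is feasible if and only if its pointwise response
\eqref{follow}--\eqref{major} is square integrable on $\Xi$. In that case this is the
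unique exact response, and
\begin{equation}\label{regint}
\Reg_i(\bu)=\frac12\int_\Xi\|P_N(Sy_i-K\bar y)\|^2\,\ud\mu .
\end{equation}
\end{lemma}
\begin{proof}
Insert \eqref{rep} in the variation of constants formula for \eqref{state}. By the
stochastic Fubini theorem, the components of the states at a point of $\Xi$ are the
states of the attached shock game, driven by the components of the controls. By
It\^o's isometry, each cost is the $\mu$-integral of the corresponding pointwise cost.

A follower's pointwise best reply is a linear function of the other data, bounded
uniformly in $\tau$. So $\bv$ is a Nash equilibrium exactly when it is one at almost
every point.

Let $\Xi_L=\{\dist(\tau,\Sigma_\delta)\ge1/L\}$. These sets increase to a set of full
measure, since $\Sigma_\delta$ is finite and does not contain $T$. On $\Xi_L$ the
response maps are uniformly bounded. Hence replacing a pair in $\mathcal E(\bu)$ by
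the pointwise response on $\Xi_L$ gives another pair in $\mathcal E(\bu)$. This lowers
$\cJ_0$ strictly unless the two pairs agree almost everywhere. A minimizer must
therefore equal the pointwise response. Conversely, a square integrable pointwise
response is a minimizer.

No feasible deviation gains more than the right side of \eqref{regint}. Replacing
$u_i$ by its pointwise best reply on $\Xi_L$ preserves square integrability and
feasibility, and gains the integral over $\Xi_L$. Let $L\to\infty$.
\end{proof}

A \emph{safe selection} is a bounded measurable map $\tau\mapsto Y_\tau\in e+\sU$
whose response $(u_0,\bar v)$ is bounded on $[0,T]\setminus\Sigma_\delta$.

\begin{proposition}\label{reduce}
{\rm(i)} For every feasible $d$-local profile there are integers
$q_1,\dots,q_N\in[1,N]$, with average at most $d$, such that
\[
\frac1N\sum_{i=1}^N\Reg_i(\bu)\ge\frac1N\sum_{\kappa=1}^N\int_0^T\rho_{q_\kappa}(\tau)\,\ud\tau .
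\]
{\rm(ii)} If a safe selection exists, then $\e^*(N,N_f,d)\le\int_0^T\rho_d(\tau)\,\ud\tau$.
\end{proposition}
\begin{proof}
(i) Let $q_\kappa=\#\{i:\kappa\in O_i\}$, so that $\sum_\kappa q_\kappa\le Nd$. At almost
every point $(\kappa,s,\omega)$ the components $(y_i)$ satisfy, after relabeling, the
constraints in \eqref{rho} with $q=q_\kappa$. Sum \eqref{regint} over $i$.

(ii) Fix $\gamma>0$ and a dense sequence of tuples satisfying the constraints in
\eqref{rho} with $q=d$. Let $\ell(\tau)$ be the first index whose tuple has total
regret less than $\rho_d(\tau)+\gamma$. Use that tuple if $\ell(\tau)\le L$ and
$\dist(\tau,\Sigma_\delta)\ge1/L$. Otherwise use $(Y_\tau,0,\dots,0)$. This choice is
measurable and bounded, and so is its response. The regrets of $(Y_\tau,0,\dots,0)$
are at most its costs, which are bounded in $\tau$. For large $L$, the integral of the
total regret is therefore at most $\int_0^T\rho_d\,\ud\tau+\gamma(T+1)$.

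At the point $(\kappa,s,\omega)$, let leaders $\kappa,\dots,\kappa+d-1$ (mod $N$) play
the first $d$ entries of the tuple chosen for $\tau=T-s$. Set all other components to
zero. Then \eqref{rep} defines a $d$-local profile, which is feasible by Lemma
\ref{pointwise}. As $\kappa$ varies, each leader occupies each of the $N$ positions
once. So its regret \eqref{regint} equals the integral of the total regret. Let
$\gamma\to0$.
\end{proof}

\section{$\e$-SNC equilibrium analysis}

Let $y^*=y^*_\tau$ minimize $\|Sy\|$ over $e+\sU$, so that $PSy^*=0$. This is the mean
field reaction of a minor leader to its own shock. For a bounded operator
$\Gamma:\sY\to\sH$ put
\begin{equation}\label{Phi}
\Phi_\tau(\Gamma)=\frac12\min_{w\in\sU}\big\{\|Sw\|^2+\|P\Gamma(y^*+w)\|^2\big\}.
\end{equation}
The problem is uniformly convex, so $\Phi$ is jointly continuous in $(\tau,\Gamma)$.
Also $\Phi_\tau(\Gamma)\le C\|\Gamma\|^2$, and $\Phi_\tau(\Gamma)>0$ exactly when
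$P\Gamma y^*\ne0$. We state the results first and prove them after three lemmas.

\begin{theorem}\label{main}
Assume {\rm(H1)--(H3)} and $\Sigma_0\neq\emptyset$. Let $k$ be the largest order of a
critical horizon, and set
\[
\Gamma_a=\lim_{\tau\to a}(\tau-a)^kK_{\tau,0},\qquad
c=\sum_{a\in\Sigma_0}\int_{\hR}\Phi_a(\theta^{-k}\Gamma_a)\,\ud\theta .
\]
Then $c<\infty$, and $c>0$ if and only if $P_a\Gamma_ay_a^*\ne0$ for some $a\in\Sigma_0$.
If $d/N\to0$ and $N_f\sqrt{d/N}\to\infty$, then
\[
\e^*(N,N_f,d)=(c+o(1))\,\frac1d\Big(\frac dN\Big)^{1/(2k)} .
\]
With full observation, $\e^*(N,N_f,N)=0$ for all $N$ and all large $N_f$.
\end{theorem}

\begin{theorem}\label{regular}
Assume {\rm(H1)}, {\rm(H2)} and one of the following:
\begin{enumerate}
\item[\rm(i)] there is no critical horizon;
\item[\rm(ii)] $\wt\lambda_1>0$, $\lambda_0<1$, $Q_0>0$, $B_0$ is onto and $\wt Q\wt B$
is injective.
\end{enumerate}
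If $d/N\to0$ and $N_f\to\infty$, then
$N\e^*(N,N_f,d)\to c_0:=\frac12\int_0^T\|P_\tau K_{\tau,0}y_\tau^*\|^2\ud\tau<\infty$.
\end{theorem}

The first lemma identifies $\Phi$ as the balance between observers and non-observers.

\begin{lemma}\label{compare}
Let $\tau\notin\Sigma_\delta$, $1\le q\le N$, $\eta=\sqrt{q/N}$ and $g=\eta\|K\|$. Then
\[
\Big|\sqrt{q\rho_q(\tau)}-\sqrt{\Phi_\tau(\eta K)}\Big|\le C\eta\,g(1+g)^2 .
\]
\end{lemma}
\begin{proof}
Write a tuple in \eqref{rho} as $y_i=\mathbf 1_{i=1}y^*+w_i$ with $w_i\in\sU$, $i\le q$.
Put $w=\sum_iw_i$ and $Y=y^*+w=N\bar y$. We compare two vectors in $\sH^N$:
\[
r_i=P_N(Sy_i-KY/N),\qquad
r_i'=\begin{cases}Sw_i,&i\le q,\\ -PKY/N,&i>q.\end{cases}
\]
Since $PSy_i=Sw_i$, their difference is $(P_N-P)Sy_i-P_NKY/N$ for $i\le q$, and
$-(P_N-P)KY/N$ for $i>q$. With $h=\|K\|/N$, estimate \eqref{proj} gives
\[
\|r-r'\|\le Ch(1+\|r'\|)+C(\sqrt q\,h+\sqrt N\,h^2)\|Y\| .
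\]
As $S$ is bounded below on $\sU$, we have $\|Y\|\le C(1+\sqrt q\|r'\|)$. Moreover
$qh=\eta g$ and $\sqrt{Nq}\,h^2\le\eta g^2$. Hence
\[
\sqrt q\,\|r-r'\|\le\gamma\,(1+\sqrt q\|r'\|),\qquad \gamma=C\eta g(1+g).
\]
Let $m$ and $m'$ be the infima of $\sqrt q\|r\|$ and $\sqrt q\|r'\|$ over all tuples. Then
\[
(1-\gamma)m'-\gamma\le m\le(1+\gamma)m'+\gamma,
\]
where the left inequality is trivial if $\gamma>1$. By definition $m^2=2q\rho_q$. For
fixed $w$, the norm $\|r'\|$ is least when all $w_i=w/q$, so
\[
m'^2=\min_{w}\big\{\|Sw\|^2+(1-\eta^2)\|\eta PK(y^*+w)\|^2\big\}.
\]
This lies between $2(1-\eta^2)\Phi_\tau(\eta K)$ and $2\Phi_\tau(\eta K)$. The claim now
follows from $\Phi_\tau(\eta K)\le Cg^2$.
\end{proof}

Very close to $\Sigma_\delta$ this estimate is useless, since $K/N$ itself may be large.
There the observers can cancel the shock's resonant effect and share the regret equally.

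\begin{lemma}\label{cancel}
Assume {\rm(H3)} and let $N_f$ be large. Then a safe selection exists. For each $N$ and
all but finitely many $\tau\in[0,T]$, we have $\rho_N(\tau)=0$ and $q\rho_q(\tau)\le C$
for $1\le q\le N$.
\end{lemma}
\begin{proof}
The operator $G(v,w)=\cM v-\cL w$ from $\sV\oplus\sU$ to $\sV$ is onto for $\delta=0$ and
every $\tau\in[0,T]$. By continuity and compactness of $[0,T]$, the right inverse
$G^*(GG^*)^{-1}$ exists and is uniformly bounded for all small $\delta$. Put
$(v,w)=G^*(GG^*)^{-1}\cL e$ and $Y=e+w$. Then $\cM v=\cL Y$, and by \eqref{K},
\begin{equation}\label{safe}
\|Y\|+\|v\|+\|KY\|\le C .
\end{equation}
By \eqref{major} the corresponding $u_0$ is bounded too. So $Y$ is a safe selection.

Next fix $N$, $\delta$ and $\nu\in\{0,1\}$. We claim that for all but finitely many $\tau$
there is $z_\nu\in e+\sU$ with
\begin{equation}\label{z}
P_N(S-\nu K)z_\nu=0 .
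\end{equation}
Let $\iota:\sU\to\sY$ be the inclusion. For new unknowns
$(w,v,p)\in\sU\oplus\sV\oplus\sV$, write $z=e+w$ and $r=Sz-\nu(K^0z+K^1v)$, and
consider the system
\[
\iota^*(S-K^0/N)^*r-\iota^*\cL^*p/N=0,\qquad \cM v-\cL z=0,\qquad \cM^*p-(K^1)^*r=0 .
\]
Its linear part is $\operatorname{diag}(R,\wt R,\wt R)$ plus a compact operator, which is
holomorphic in $\sqrt\tau$ near $[0,\sqrt T]$ and vanishes at $\tau=0$. By the analytic
Fredholm theorem, the system is solvable for all but finitely many $\tau$. If also
$\tau\notin\Sigma_\delta$, eliminating $v$ and $p$ gives $r=(S-\nu K)z$ and
$\iota^*(S-K/N)^*r=0$. This is \eqref{z}.

Now take $y_i=\mathbf 1_{i=1}z_0+(Y-z_0)/q$ for $i\le q$ in \eqref{rho}. Then
$N\bar y=Y$. Since $P_NSz_0=0$,
\[
P_N(Sy_i-K\bar y)=P_N\big(\mathbf 1_{i\le q}\,SY/q-KY/N\big),
\]
however large $z_0$ is. By \eqref{safe}, $\rho_q\le\|SY\|^2/q+\|KY\|^2/N\le C/q$. For
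$q=N$, the same tuple with $z_1$ in place of $Y$ has zero regret.
\end{proof}

\begin{lemma}\label{window}
Under the hypotheses of Theorem \ref{main}, $c$ is finite. Along any sequence
$(N,N_f,q)$ with $\eta=\sqrt{q/N}\to0$ and $\delta/\eta\to0$,
\[
q\,\eta^{-1/k}\int_0^T\rho_q(\tau)\,\ud\tau\longrightarrow c .
\]
\end{lemma}
\begin{proof}
Divide $[0,T]$ into intervals $I_a$, $a\in\Sigma_0$, according to the nearest critical
horizon. By (H2), $a$ is an interior point of $I_a$. On $I_a$ substitute
$\tau=a+\eta^{1/k}\theta$. Then
\[
\|\cM_{\tau,0}^{-1}\|\le C|\tau-a|^{-k}=C\eta^{-1}|\theta|^{-k},\qquad
\|\cM_{\tau,\delta}-\cM_{\tau,0}\|+\|\cL_{\tau,\delta}-\cL_{\tau,0}\|\le C\delta .
\]
As $\delta/\eta\to0$, a Neumann series gives
$\cM_{\tau,\delta}^{-1}=(I+o(1))\cM_{\tau,0}^{-1}$, uniformly for $\theta$ bounded away
from zero. By \eqref{K}, $\eta K_{\tau,\delta}\to\theta^{-k}\Gamma_a$ for each fixed
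$\theta\ne0$. Also, eventually $\eta\|K_{\tau,\delta}\|\le C|\theta|^{-k}$ whenever
$|\theta|\ge1$ and $\tau\in I_a$; for the term $K^0$ we use
$\eta=|\tau-a|^k|\theta|^{-k}$.

Lemma \ref{compare} now gives $q\rho_q\to\Phi_a(\theta^{-k}\Gamma_a)$ for $\theta\ne0$,
and $q\rho_q\le C\theta^{-2k}$ for $|\theta|\ge1$. Lemma \ref{cancel} gives
$q\rho_q\le C$ for almost every $|\theta|\le1$. Dominated convergence in $\theta$
proves both claims.
\end{proof}

\subsection{The upper bound}

\begin{proof}[Part A of the proof of Theorem \ref{main}]
The criterion for $c>0$ follows from the properties of $\Phi$ listed after \eqref{Phi}.
By Lemma \ref{cancel}, Proposition \ref{reduce}(ii) applies. For $d=N$ it gives
$\e^*=0$. In the asymptotic regime, Lemma \ref{window} with $q=d$ gives the upper bound.
\end{proof}

\subsection{The lower bound}

\begin{proof}[Part B of the proof of Theorem \ref{main}]
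We may assume $c>0$. The function $f(q)=q^{-1+1/(2k)}$ is convex, decreasing and
multiplicative. Fix $L>1$. Lemma \ref{window} applies along every sequence with
$d/L\le q\le Ld$. Therefore, uniformly in this range,
\[
\int_0^T\rho_q\,\ud\tau=(c+o(1))N^{-1/(2k)}f(q).
\]
Take any feasible $d$-local profile, with $q_\kappa$ as in Proposition \ref{reduce}(i).
The numbers $q_\kappa'=q_\kappa+\lfloor d/L\rfloor$ are at least $d/L$, and their
average is at most $(1+1/L)d$. For every $\kappa$,
\[
\int_0^T\rho_{q_\kappa}\,\ud\tau\ge(c-o(1))N^{-1/(2k)}\big(f(q_\kappa')-f(Ld)\big).
\]
Indeed, if $q'_\kappa\le Ld$ we use $\rho_{q_\kappa}\ge\rho_{q'_\kappa}$, and otherwise
the right side is negative. Jensen's inequality gives
\[
\frac1N\sum_i\Reg_i(\bu)\ge(c-o(1))N^{-1/(2k)}f(d)\big(f(1+1/L)-f(L)\big),
\]
where the $o(1)$ does not depend on the profile. The last factor tends to $1$ as
$L\to\infty$.
\end{proof}

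\subsection{Bounded responses}

\begin{proof}[Proof of Theorem \ref{regular}]
We first show that the response to any $\bar y$ with $\|\bar y\|\le1$ satisfies
$\|u_0\|+\|\bar v\|\le C$, for small $\delta$ and $\tau\notin\Sigma_\delta$. In case (i)
this holds because $\cM^{-1}$ is uniformly bounded.

In case (ii), Lemma \ref{reach} and the right inverse argument of Lemma \ref{cancel}
give a solution $(u_0,\bar v)$ of \eqref{follow} with norm at most $C$. So the major
leader's optimal cost is at most $C$. At the optimum, $u_0$ and
$\zeta=X_0-\lambda_0\bar X-(1-\lambda_0)\bar x$ are then bounded in $L^2$. Substitute
$\bar x=(X_0-\lambda_0\bar X-\zeta)/(1-\lambda_0)$ in the equation for $X_0$. Gronwall's
inequality bounds $X_0$, and hence $\bar x$, in $L^2$. The condition $\Lambda\wt r_j=0$
gives $\|\bar v\|\le C(1+|\bar x(\tau)|)$. On the other hand
$|\bar x(\tau)|^2\le2\|\bar x\|\|\dot{\bar x}\|\le C(1+\|\bar v\|)$. Thus
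$\|\bar v\|\le C$.

In both cases $\|K\|\le C$, and $Y_\tau=e$ is a safe selection. Let
$\eta=\sqrt{q/N}\to0$. Lemma \ref{compare} and the substitution $w\mapsto\eta w$ in
\eqref{Phi} give
\[
N\rho_q=\frac12\min_w\big\{\|Sw\|^2+\|PK(y^*+\eta w)\|^2\big\}+O(\eta).
\]
This is bounded, and tends to $\frac12\|PK_{\tau,0}y^*\|^2$ for $\tau\notin\Sigma_0$.
Hence $N\int_0^T\rho_q\,\ud\tau\to c_0$. Proposition \ref{reduce}(ii) gives the upper
bound. In Proposition \ref{reduce}(i), at least $(1-1/L)N$ indices have
$q_\kappa\le Ld$. So $\liminf N\e^*\ge(1-1/L)c_0$ for every integer $L\ge2$.
\end{proof}

\begin{remark}\label{riccati}
To ensure solvability, \cite[Section 5]{SHW} assumes that Riccati equations decouple the
consistency system on all of $[0,T]$. When $\wt\lambda_1=0$, that system contains the
adjoint of \eqref{bvp} as a block of multipliers that enters no strategy. A global
decoupling therefore excludes critical horizons, and Theorem \ref{regular}(i) gives the
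rate $1/N$. Theorem \ref{example} shows that, with exact responses, uniqueness of the
mean field equilibrium alone guarantees no fixed power of $N$.
\end{remark}

\section{Special case}

Fix $k\ge1$ and $a>0$. In the \emph{real version} let $\sE=\hR^k$ and $\vartheta=1$. In the
\emph{complex version} let $\sE=\mathbb C^k\simeq\hR^{2k}$ and $\vartheta=\mathrm i$. Let
$\sigma$ be the first basis vector. Let $Z$ be the nilpotent shift, which sends each basis
vector to the next and the last to zero. Put
\[
s(\tau)=\tau-\tanh\tau,\qquad \Theta=(s(a)I-Z)^{-1}.
\]
With all variables in $\sE$, consider
\begin{equation}\label{ex}
\begin{gathered}
\ud X_0=u_0\,\ud t,\quad \ud X_i=u_i\,\ud t+\sigma\,\ud W_i,\quad
\ud x_j=v_j\,\ud t,\quad \ud z_j=\{x_j-(I+\Theta)\bar x\}\ud t,\\
\cJ_0=\tfrac12\hE\int_0^T\big(|X_0-\vartheta\bar x|^2+|u_0|^2\big)\ud t,\qquad
\cJ_i^l=\tfrac12\hE\int_0^T\big(|X_i-X_0|^2+|u_i|^2\big)\ud t,\\
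\cJ_j^f=\tfrac12\hE\Big\{\int_0^T\big(|x_j-\bar X|^2+|v_j|^2\big)\ud t+|z_j(T)|^2\Big\}.
\end{gathered}
\end{equation}
This has the form \eqref{state}--\eqref{cost} and satisfies (H1), with $\wt\lambda_2=1$
and the other $\lambda$'s zero. To see this, use the states $(0,0,X_0)$, $(X_i,0,0)$ and
$(x_j,z_j,0)$ in $\sE^3$. The weights $Q_0,Q,\wt Q,\wt H$ are the forms
$|\xi_3+\vartheta\xi_1|^2$, $|\xi_1+\xi_3|^2$, $|\xi_1|^2$, $|\xi_2|^2$. In the real version
$n=2k$ suffices: use $(X_0,0)$, $(X_i,0)$, $(x_j,z_j)$ and
$Q_0=Q=\wt Q=\operatorname{diag}(I,0)$.

On $L^2(0,\tau)$ let $Vu(t)=\int_0^tu$ and $\Pi=V(I+V^*V)^{-1}V^*$. The operator $\Pi$ is
positive and injective. The path $\Pi f$ minimizes
$\int_0^\tau(|x-f|^2+|\dot x|^2)\ud t$ subject to $x(0)=0$. For a real scalar function $f$,
write $\langle f,x\rangle=\int_0^\tau fx\,\ud t$, also when $x$ is $\sE$-valued. Then
\[
\psi(t):=(\Pi1)(t)=1-\frac{\cosh(\tau-t)}{\cosh\tau},\qquad \langle1,\psi\rangle=s(\tau).
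\]
At $\tau=a$ define the positive numbers
\[
b=\langle\psi,1-\psi\rangle,\qquad
\alpha=\frac{\langle\psi,\Pi^3\psi\rangle^{1/2}}{(\tanh a)^{2k}},\qquad
\beta=\langle\psi,\Pi\psi\rangle^{1/2}.
\]

\begin{theorem}\label{example}
The following hold for the game \eqref{ex}.
\begin{enumerate}
\item[\rm(i)] If $T<a$, then Theorem \ref{regular} applies with $c_0>0$.
\item[\rm(ii)] If $T>a$, then Theorem \ref{main} applies with the given $k$ and
\[
c=\frac{\pi\,b^2(\alpha\beta)^{1/k}}{2k\,\beta^2\sin(\pi/2k)}>0 .
\]
In particular, $\e^*(N,N,1)\sim c\,N^{-1/(2k)}$.
\item[\rm(iii)] In the complex version, the mean field equilibrium is unique on every horizon.
\item[\rm(iv)] Take the real version with $k=1$, $n=2$ and $T>a$. Theorem \ref{main} applies,
with $k=1$ and $c>0$, to all sufficiently close coefficients that satisfy {\rm(H1)} and
$\wt\lambda_1=0$. These include models in which every weight is positive definite.
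\end{enumerate}
\end{theorem}

\begin{proof}
At $\delta=0$, with $X$ the path of $y\in\sY$,
\[
\cM v=(I+V^*V)v-(V^*1)\,\Theta\langle1,Vv\rangle,\qquad \cL y=V^*X .
\]
Let $\phi=(I+V^*V)^{-1}V^*1$, so that $V\phi=\psi$. With $m=\langle1,Vv\rangle$, the
equation $\cM v=f$ is equivalent to
\begin{equation}\label{solve}
v=(I+V^*V)^{-1}f+\phi\,\Theta m,\qquad (I-s(\tau)\Theta)m=\langle\phi,f\rangle .
\end{equation}
We have
\[
\Theta(I-s(\tau)\Theta)^{-1}=\sum_{\ell=0}^{k-1}\frac{Z^\ell}{(s(a)-s(\tau))^{\ell+1}},
\qquad s'(\tau)=\tanh^2\tau>0 .
\]
So $a$ is the only horizon at which $\cM$ is singular, and its order is $k$. By
\eqref{solve}, the range of $\cM$ contains every $f$ with $\langle\phi,f\rangle=0$. The map
$w\mapsto\langle\phi,\cL w\rangle=\langle V^*\psi,w\rangle$ sends $\sU$ onto $\sE$. Hence $a$
is reachable.

The major leader's response is $X_0=\vartheta\Pi\bar x$. Dropping the zero terminal component,
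we have
\[
Sy=(X,u),\qquad Ky=(\vartheta\Pi V\cM^{-1}V^*X,\,0),\qquad \|P(f,0)\|=\|\Pi^{1/2}f\| .
\]
The path of $y^*$ is $(1-\psi)\sigma\ne0$. Since $\Pi$, $V$ and $V^*$ are injective,
$PKy^*\ne0$ for $0<\tau<a$. This proves (i).

For (ii), the leading term of the pole is
\[
\Gamma_ay=\big((-1)^k\vartheta\,s'(a)^{-k}\,(\Pi\psi)\,Z^{k-1}\langle\psi,X\rangle,\ 0\big).
\]
Thus $\|P\Gamma_a(y^*+w)\|=\alpha|b+t|$, where $t$ is the first coordinate of
$\langle\psi,Vw\rangle$. For given $t$, the least value of $\|Sw\|^2$ is $|t|^2/\beta^2$.
Therefore
\[
\Phi_a(\theta^{-k}\Gamma_a)
=\frac12\min_t\Big\{\frac{|t|^2}{\beta^2}+\frac{\alpha^2|b+t|^2}{\theta^{2k}}\Big\}
=\frac{b^2}{2(\beta^2+\theta^{2k}/\alpha^2)} .
\]
The value of $c$ follows from $\int_\hR(1+x^{2k})^{-1}\ud x=\pi/(k\sin(\pi/2k))$.

For (iii), every agent has a unique best reply to given mean paths $m_X,m_x$ of the two
populations. The consistency conditions are
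\[
m_X=\Pi X_0,\qquad X_0=\mathrm i\,\Pi m_x,\qquad m_x=\Pi m_X+\psi\,\Theta m,
\qquad m=\langle1,m_x\rangle .
\]
They give $m_x=(I-\mathrm i\Pi^3)^{-1}\psi\,\Theta m$, and so $m=\chi\Theta m$ with
$\chi=\langle1,(I-\mathrm i\Pi^3)^{-1}\Pi1\rangle$. Now
$\operatorname{Im}\chi=\langle1,\Pi^4(I+\Pi^6)^{-1}1\rangle>0$, while the only eigenvalue of
$\Theta$ is the real number $1/s(a)$. Hence $m=0$ and all the mean paths vanish. The unique
mean field equilibrium is $u_0=v_j=0$, $u_i=-\tanh(T-t)X_i$.

For (iv), $\cM_{a,0}$ is self-adjoint with kernel $\hR\phi_a$. Split
$\sV=\hR\phi_a\oplus\phi_a^\perp$. For $\tau$ near $a$ and nearby coefficients, the block of
$\cM_{\tau,0}$ on $\phi_a^\perp$ is invertible. Let $\Delta$ be the Schur complement, a real
scalar. Then $\cM_{\tau,0}^{-1}=G_0+G_1/\Delta$ with $G_1\ne0$, where $G_0$, $G_1$, $\Delta$
and $\partial_\tau\Delta$ are continuous in $\tau$ and the coefficients. For \eqref{ex} the
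pole is simple, so $\Delta$ has a simple zero at $a$. By the implicit function theorem this
zero persists, and it and the residue depend continuously on the coefficients. Invertibility
on the rest of $[0,T]$, reachability and $P_a\Gamma_ay_a^*\ne0$ are open conditions.
\end{proof}

The last two remarks concern the real version with $k=1$, $T>a$ and a fixed large $N_f$.
For $\delta>0$, the formulas for $\cM$ and \eqref{solve} hold with $\Theta$ replaced by
$(1-\delta(1+\Theta))\Theta$. So $\Sigma_\delta$ consists of one point $a_\delta$ near $a$.

\begin{remark}
The mean field strategies do not attain the optimal rate. They answer each shock with
$y^*$, and $\langle\psi,1-\psi\rangle>0$. By \eqref{solve}, the followers' pointwise response
then has norm of order $N^{-1}|\tau-a_\delta|^{-1}$, which is not square integrable. Thus, for
every $N$, the followers have no Nash equilibrium against the mean field profile.
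\end{remark}

\begin{remark}\label{inexact}
Some restriction on the responses is needed for any lower bound. Suppose that the followers
could use an arbitrary $\gamma$-Nash response, for some $\gamma>0$. Then every feasible
profile could be made free of regret, as follows. Answer the profile itself exactly. After a
unilateral deviation, use the pointwise response where $|\tau-a_\delta|\ge h$, and let all
followers play $\pm Lh^{-1/2}\phi_{a_\delta}$ on the rest of $\Xi$. A follower's regret is at
most $C\int_\Xi\|\cM\bar v-\cL\bar y\|^2\ud\mu$. This tends to zero with $h$, because
$\|\cM_{\tau,\delta}\phi_{a_\delta}\|\le C|\tau-a_\delta|$. The two signs lead to processes
$X_0$ whose distance is at least a constant times $L$, uniformly in small $h$. One of them
therefore costs the deviator at least a constant times $L^2$. Take $L$ large and then $h$ small.
\end{remark}

\end{document}
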